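# SoftSEA: The Price of Constraints for Parallelization in Federated Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu, Jawanpuria and Sharma showed that $M$ clients facing a stochastically extended adversary (SEA) can reach regret of leading order $D\sqrt{T(\sigma^2/M+L\bar K^2)}$. Parallelization therefore pays when the temporal heterogeneity $\bar K^2$ is small. Their analysis assumes that the constraints never bind, and they leave projections open. We determine how much of the result survives. Let $G$ bound the gradient at the per-round constrained minimizers. (1) For smooth and convex losses, the minimax regret over convex sets of diameter $D$ in $\mathbb R^d$ gains the term
$$\min\Big\{GD\sqrt T,\ \sqrt d\,GD+d^{1/4}\sqrt{GD\,T\bar K^2}\Big\},$$
up to absolute constants. (2) For smooth and $\mu$-strongly convex losses, the coefficient of $\log T$ gains a term $\Theta(G^2/\mu)$ at every positive level of temporal heterogeneity, and no such term at level zero. The lower bounds hold for all algorithms, even with unlimited communication. The upper bounds are attained by a local-update method whose synchronization period and spatial heterogeneity enter only lower-order terms. It replaces Euclidean projection, which fails already in the plane, by a smooth map built from volumetric barriers at all scales.

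## 1. Introduction

**Online Federated Learning (OFL).** In OFL, several clients learn a common model from private data streams and synchronize occasionally (Mitra et al., 2021). Patel et al. (2023), who charge each client its own loss, proved that with gradient feedback collaboration does not help against a worst-case adversary. In the SEA model of Sachs et al. (2022), the adversary chooses distributions and the learner sees samples. Part of the difficulty is then sampling noise, which clients can average away.

**OFL with SEA.** Sahu et al. (2026) combined the two models and analyzed local SGD, under the name FedSEA. They measure temporal heterogeneity by $K_t^2=f_t(x^*)-f_t(x_t^*)$, where $x_t^*$ minimizes the global loss $f_t$ over the feasible set $\mathcal X$. Their leading regret terms for convex and strongly convex losses are
$$D\sqrt{T\Big(\frac{\sigma^2}{M}+L\bar K^2\Big)}\qquad\text{and}\qquad\Big(\frac{\sigma^2}{M}+LK_{\max}^2\Big)\frac{\log T}{\mu}.\tag{1}$$
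They drop the projection from the analysis and suggest dual averaging as a way to restore it.

There are two obstacles. The known one is that projection does not commute with averaging (Yuan et al., 2021). The other is specific to $K_t$. The proof of (1) uses $\|\nabla f_t(x)\|^2\le 2L(f_t(x)-f_t(x_t^*))$, which forces $\nabla f_t(x_t^*)=0$. When a constraint binds, gradients can be large and erratic even though every $K_t$ is zero.

**Small-Loss Bounds.** The quantity $T\bar K^2$ is a small-loss measure. The bound of Srebro et al. (2010) measures losses from their unconstrained infima. Gao et al. (2026) refine it and discuss a constraint-aware variant based on smoothed surrogate losses. For linear losses, Mayo (2026) obtains minimax small-loss bounds on $\ell_p$ balls, including a dimension-free bound on the Euclidean ball. Sakaue (2026b) proves minimax-optimal small-loss bounds for online convex optimization. The scale $\sqrt d$ also appears in nested convex body chasing (Bubeck et al., 2020) and in online inverse optimization (Sakaue, 2026a; Gupta et al., 2026).

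The noiseless single-client case of our convex bound belongs to this line of work, and we claim no priority for that case. Such bounds do not settle the SEA problem. If they are applied to the sampled losses, noise alone can add order $TD\sigma/\sqrt M$ to the small-loss measure, even when $\bar K=0$. The square root of this decays only as $M^{-1/4}$, and it inherits any dimension factor in the bound. The clients must also act without seeing one another's recent data.

**Proposed framework: OFL with SEA and binding constraints.** We add one parameter, a bound $G$ on $\|\nabla f_t(x_t^*)\|$. The setting behind (1) has $G=0$. Our contributions are the following.

- **Minimax Regret for Convex Losses:** In the $\sqrt T$ term, $L\bar K^2$ must be replaced by $L\bar K^2+\min\{G^2,\sqrt d\,G\bar K^2/D\}$, and this suffices. The noise term remains free of $d$ (Theorems 1 and 2).
- **A Dichotomy for Strongly Convex Losses:** The second rate in (1) survives when $K_{\max}=0$. Under any positive bound on $K_{\max}$, however small, the minimax regret contains $(G^2/\mu)\log T$ for every $M$ (Theorems 3 and 4).
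- **A Replacement for Projection:** With a constant step size, projected FedSEA and Euclidean dual averaging are polynomially suboptimal for $d=2$ (Proposition 1). For every compact convex set we construct a soft projection that removes both obstacles above (Lemmas 1 and 2).

## 2. Preliminaries and Problem Setup

Norms are Euclidean, and $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Federated Learning in SEA environment.** A set $\mathcal X\subset\mathbb R^d$ and a loss $f(x,\xi)$ are given. The adversary fixes distributions $\mathcal D_{t,m}$ in advance, for $t\in[T]$ and $m\in[M]$. At time $t$, client $m$ plays $x_{t,m}\in\mathcal X$ and then receives an independent sample $\xi_{t,m}\sim\mathcal D_{t,m}$. Clients communicate after every $\tau$-th step. Write $f_{t,m}(x)=\mathbb E f(x,\xi_{t,m})$ and $f_t=\frac1M\sum_m f_{t,m}$.

**Performance Metric.** Let $x^*$ minimize $\sum_t f_t$ over $\mathcal X$. As in Sahu et al. (2026),
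$$\mathbb E[R_T]=\frac1M\sum_{t,m}\mathbb E f_t(x_{t,m})-\sum_t f_t(x^*).$$

**Proposed Algorithm.** For $x\in\mathcal X$ and $a\in\mathbb R^d$, define the gap
$$\gamma(x,a)=\langle a,x\rangle-\min_{y\in\mathcal X}\langle a,y\rangle\ \ge 0.$$
It is affine in $x$, and continuous and positively homogeneous in $a$.

Fix a length $s>0$. A *design* is a finite, possibly empty, family of weights $w_i>0$ and unit vectors $u_i$. For $0<\varepsilon\le s$, let
$$b_\varepsilon(x)=\sup_{\text{designs}}\bigg\{\log\det\Big(I+\sum_i w_i\frac{s^2u_iu_i^\top}{(\gamma(x,u_i)+\varepsilon)^2}\Big)-\sum_i w_i\bigg\},\qquad \Psi_s(x)=\frac12\int_0^s b_\varepsilon(x)\,d\varepsilon.\tag{2}$$
Let $D$ bound the diameter of $\mathcal X$, and let $\mu\ge0$ be the strong convexity modulus. Given $\alpha>0$ and $\beta\ge0$, put $\alpha_t=\alpha+\mu(t-1)$ and $\rho=\alpha D/\sqrt d$. The regularizer and the *soft projection* are
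$$\psi_t(x)=\frac{\alpha_t}2\|x\|^2+\beta\Psi_s(x),\qquad \Pi_t(z)=\mathbb E_{U\sim N(0,I)}\Big[\operatorname*{argmax}_{x\in\mathcal X}\ \langle z+\rho U,x\rangle-\psi_t(x)\Big].$$

> **Algorithm 1 (SoftSEA).** Set $z_{1,m}=0$. For $t=1,\dots,T$, each client $m$ does the following.
> 1. Play $x_{t,m}=\Pi_t(z_{t,m})$ and compute $g_{t,m}=\nabla f(x_{t,m},\xi_{t,m})$.
> 2. Set $z_{t+1,m}=z_{t,m}-g_{t,m}+\mu x_{t,m}$.
> 3. If $\tau$ divides $t$, replace $z_{t+1,m}$ by $\frac1M\sum_j z_{t+1,j}$.

The template is federated dual averaging (Yuan et al., 2021), and the new part is $\Pi_t$. Its ingredients have precedents. The function $b_\varepsilon$ is a regularized, weighted volumetric barrier (Vaidya, 1996; Lee and Sidford, 2014) for the $\varepsilon$-neighborhood of $\mathcal X$. Liu et al. (2021) track volumes of such neighborhoods at many scales. Gatmiry and Mhammedi (2023) add a quadratic to a barrier, and Abernethy et al. (2014) smooth potentials with Gaussians.

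**Spatial and Temporal Heterogeneity.** Let $x_t^*$ minimize $f_t$ over $\mathcal X$. Define
$$\zeta_t^2=\max_{x\in\mathcal X}\frac1M\sum_m\|\nabla f_{t,m}(x)-\nabla f_t(x)\|^2,\qquad K_t^2=f_t(x^*)-f_t(x_t^*),$$
together with $\bar K^2=\frac1T\sum_tK_t^2$ and $K_{\max}=\max_tK_t$.

## 3. Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Bounded Domain).** $\mathcal X$ is compact and convex, has diameter at most $D$, and (after a translation) contains $0$.

**Assumption 2 (Noise and Spatial Heterogeneity).** For $x\in\mathcal X$, the vector $\nabla f(x,\xi_{t,m})-\nabla f_{t,m}(x)$ has mean zero and expected squared norm at most $\sigma^2$. Also, $\zeta_t\le\zeta$ for all $t$.

**Assumption 3 (Smoothness and Convexity).** Each $f_{t,m}$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, where $0\le\mu\le L$.

**Assumption 4 (Binding Constraints).** $\|\nabla f_t(x_t^*)\|\le G$ for all $t$. We exclude the trivial case $L=G=0$.

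The *minimax regret* $\mathfrak R_T$ is the supremum over $(\mathcal X,f)$, of the infimum over randomized algorithms, of the supremum of $\mathbb E[R_T]$ over distributions satisfying the stated assumptions. Theorems 2 and 4 remain true if $\zeta=0$ and every client sees all past samples of all clients.

The drift terms involve
$$\nu=\sqrt{\tau-1}\,\sigma+(\tau-1)\zeta,\qquad \Lambda=\sqrt d\,(L+G/D).$$

### 3.2 Smooth and Convex Case

Here $\mu=0$ and $\bar K\le K$. Define
$$\Gamma_T=\min\Big\{GD\sqrt T,\ \sqrt d\,GD+d^{1/4}\sqrt{GD\,TK^2}\Big\}.$$

**Theorem 1.** *Under Assumptions 1–4, SoftSEA with suitable $(\alpha,\beta,s)$ satisfies*
$$\mathbb E[R_T]\lesssim D\sqrt{T\Big(\frac{\sigma^2}M+LK^2\Big)}+\underbrace{\Gamma_T}_{\text{price of constraints}}+\underbrace{\tau LD^2+(\Lambda D^4\nu^2T)^{1/3}}_{\text{burn-in and drift}}.$$

**Theorem 2.** *If $K^2\le GD+LD^2$ and $\sigma\le(G+LD)\sqrt{MT}$, then for all $d,M,\tau,T$,*
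$$\mathfrak R_T\gtrsim D\sqrt{T\Big(\frac{\sigma^2}M+LK^2\Big)}+\Gamma_T+LD^2.$$

For $\tau=1$ we have $\nu=0$, so the bounds agree up to an absolute constant. For every fixed $\tau$ their $\sqrt T$ terms agree. The hypotheses of Theorem 2 exclude only trivial ranges, because each $f_t$ varies by at most $GD+LD^2/2$ on $\mathcal X$.

**Remark 1 (Parallelization).** For large $T$, regret $O(D\sigma\sqrt{T/M})$ is attainable on all feasible sets if and only if
$$LK^2+\min\Big\{G^2,\ \frac{\sqrt d\,G}{D}K^2\Big\}\lesssim\frac{\sigma^2}M.$$
Below the cap $G^2$, constraints act like additional smoothness $\sqrt d\,G/D$. No dimension-free extension of (1) is possible. For $d\ge T$, the minimax regret is of order $GD\sqrt T$ even when $K=\sigma=L=0$.

**Remark 2 (Dependence on $\tau$ and Communication Cost).** Treat $L,G,D,\sigma,\zeta$ as constants. In the regime of Remark 1, the regret is $O(\sqrt{T/M})$ whenever $1\le\tau\lesssim T^{1/4}/(d^{1/4}M^{3/4})$. This gives $O(d^{1/4}(MT)^{3/4})$ communication rounds.

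We do not claim that the drift term is optimal in general, but its power of $d$ cannot be lowered. To see this, use a silent client as in Wan et al. (2022). Take $M=2$, $\tau\ge2$, $T=\tau d$ and $\mathcal X=[-w,w]^d$, where $w=D/(2\sqrt d)$. In block $i$, let $f_{t,1}(x)=2G\omega_ix^{(i)}$ and $f_{t,2}=0$, with independent uniform signs $\omega_i$. Then $K=\sigma=L=0$ and $\zeta=G$. Client 2 has expected global loss zero, and client 1 cannot beat $x^*$. The regret is thus at least $GwT/2=\sqrt d\,\tau GD/4$, which is the order of the drift term.

The next result shows that the usual Euclidean methods do not attain Theorem 1.

**Proposition 1.** *Let $T$ be even and $\mathcal X=[0,1]\times[0,T^{-1/2}]$. Consider projected FedSEA, or federated dual averaging with Euclidean projection and plain averaging. Allow any $M$, $\tau$, initial point in $\mathcal X$ and constant step size. Some instance with $G=1$, $L=\sigma=\zeta=0$ and $K_{\max}^2\le T^{-1/2}$ forces regret at least $\sqrt T/8$. On all such instances SoftSEA has regret $O(T^{1/4})$.*

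### 3.3 Smooth and Strongly Convex Case

Here $\mu>0$ and $K_{\max}\le K$. Write $\ell=1+\log T$.

**Theorem 3.** *Under Assumptions 1–4, SoftSEA with suitable $(\alpha,\beta,s)$ satisfies*
$$\mathbb E[R_T]\lesssim\Big(\frac{\sigma^2}M+LK^2\Big)\frac{\ell}\mu+\underbrace{\frac{G^2}\mu\log\Big(1+\min\Big\{T,\ d+\frac{\mu TK^2}{G^2}\Big\}\Big)}_{\text{price of constraints}}+\underbrace{\tau LD^2+\nu D\sqrt{\Lambda\ell/\mu}}_{\text{burn-in and drift}},$$
*where the middle term is zero if $G=0$.*

**Theorem 4.** *If $G,K>0$ and $w=\min\{D/2,\ K^2/(2G),\ G/(2\mu)\}$, then*
$$\mathfrak R_T\ge\frac{3G^2}{8\mu}\log\Big(1+\frac{4\mu^2w^2T}{3\pi^2G^2}\Big).\tag{3}$$
*Moreover, fix all parameters other than $T$, with $0\le K^2\le GD+LD^2$. Then both the lower and the upper limit of $\mathfrak R_T/\log T$ are within absolute constant factors of*
$$\frac1\mu\Big(\frac{\sigma^2}M+LK^2+G^2\,\mathbf 1\{K>0\}\Big).\tag{4}$$

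**Remark 3 (Parallelization).** The condition $LK^2\le\sigma^2/M$ no longer guarantees a speedup. If $K>0$, increasing $M$ beyond $\sigma^2/G^2$ improves (4) by at most a factor of two. If $K=0$, the full speedup returns, although the losses may still change in every round as long as they share a minimizer. The hard set in (3) depends on $K$ but not on $T$.

## 4. Analysis and Proofs

We use virtual iterates, as is customary for local SGD (Stich, 2019). Let $z_t$, $g_t$ and $\bar x_t$ be the averages over $m$ of $z_{t,m}$, $g_{t,m}$ and $x_{t,m}$. Define
$$x_t=\Pi_t(z_t),\qquad V_t=\frac1M\sum_m\|z_{t,m}-z_t\|^2.$$
At every step, $z_{t+1}=z_t-g_t+\mu\bar x_t$. The potential and its Bregman divergence are
$$\Phi_t(z)=\mathbb E_U\max_{x\in\mathcal X}\{\langle z+\rho U,x\rangle-\psi_t(x)\},\qquad B_t(z;a)=\Phi_t(z-a)-\Phi_t(z)+\langle a,\Pi_t(z)\rangle.$$

### 4.1 Intermediate Results

On an interval, negative entropy is bounded, yet its curvature grows like the inverse distance to the boundary. The first lemma gives a function with these properties on every convex set, for all supporting hyperplanes at once.

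**Lemma 1 (Regularizer).** *$\Psi_s$ is continuous and convex on $\mathcal X$, and $0\le\Psi_s\le sd$. If $c\pm p\in\mathcal X$ and $u$ is a unit vector with $\gamma(c,u)>0$, then*
$$\Psi_s(c+p)+\Psi_s(c-p)-2\Psi_s(c)\ge\frac{\langle u,p\rangle^2}{\gamma(c,u)}-\frac{2\|p\|^2}s.\tag{5}$$

*Proof.* Fix $\varepsilon\in(0,s]$ and $c\in\mathcal X$. For a unit vector $u$, put $q(u)=su/(\gamma(c,u)+\varepsilon)$. For a design, put $q_i=q(u_i)$, $W=\sum_iw_i$ and $H=I+\sum_iw_iq_iq_i^\top$.

*Range.* Since $\|q_i\|\le s/\varepsilon$, the AM–GM inequality for the eigenvalues of $H$ gives
$$\log\det H-W\le d\log\Big(1+\frac{Ws^2}{d\varepsilon^2}\Big)-W\le2d\log\frac s\varepsilon+d\log\Big(1+\frac Wd\Big)-W.$$
The empty design has value zero. Hence $0\le b_\varepsilon\le2d\log(s/\varepsilon)$, and integration gives $0\le\Psi_s\le sd$.

*Optimal design.* The last display tends to $-\infty$ as $W\to\infty$. For $W>0$, the matrix $(H-I)/W$ ranges over the compact set $\operatorname{conv}\{q(u)q(u)^\top:\|u\|=1\}$. So the supremum defining $b_\varepsilon(c)$ is attained. Fix an optimal design.

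Adding a new direction, or varying an existing weight, gives the conditions of Kiefer and Wolfowitz (1960):
$$q(u)^\top H^{-1}q(u)\le1\ \text{ for every unit }u,\qquad q_i^\top H^{-1}q_i=1\ \text{ for every }i.$$
In particular, $W=\operatorname{tr}(H^{-1}(H-I))\le d$. By Cauchy–Schwarz, $\langle q(u),p\rangle^2\le p^\top Hp$. With $r_i=\langle u_i,p\rangle/(\gamma(c,u_i)+\varepsilon)$, this reads
$$\sum_iw_ir_i^2\ge\frac{\langle u,p\rangle^2}{(\gamma(c,u)+\varepsilon)^2}-\frac{\|p\|^2}{s^2}.\tag{6}$$

*Curvature at one scale.* By Cauchy–Binet, $\det(I+\sum_ie^{\theta_i}w_iq_iq_i^\top)$ is a polynomial in the variables $e^{\theta_i}$ with nonnegative coefficients. Its logarithm is therefore convex in $\theta$. The $i$-th partial derivative of that logarithm at $\theta=0$ is $w_iq_i^\top H^{-1}q_i=w_i$.

Suppose $c+p\in\mathcal X$, and use the same design at $c+p$. Each $q_i$ is divided by $1+r_i>0$, which corresponds to $\theta_i=-2\log(1+r_i)$. Thus
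$$b_\varepsilon(c+p)\ge b_\varepsilon(c)-2\sum_iw_i\log(1+r_i).\tag{7}$$
The right side is at least $b_\varepsilon(c)-2d\|p\|/\varepsilon$. As $c$ was arbitrary, $b_\varepsilon$ is Lipschitz. If also $c-p\in\mathcal X$, adding (7) for $p$ and $-p$ yields
$$b_\varepsilon(c+p)+b_\varepsilon(c-p)-2b_\varepsilon(c)\ge-2\sum_iw_i\log(1-r_i^2)\ge2\sum_iw_ir_i^2.\tag{8}$$
So $b_\varepsilon$ is midpoint convex and continuous, hence convex.

*Integration over scales.* The function $b_\varepsilon(x)$ is monotone in $\varepsilon$, hence measurable. It follows that $\Psi_s$ is convex, and it is continuous by dominated convergence. Write $\gamma=\gamma(c,u)$. By (6) and (8), the left side of (5) is at least
$$\int_0^s\Big(\frac{\langle u,p\rangle^2}{(\gamma+\varepsilon)^2}-\frac{\|p\|^2}{s^2}\Big)d\varepsilon=\frac{\langle u,p\rangle^2}\gamma-\frac{\langle u,p\rangle^2}{\gamma+s}-\frac{\|p\|^2}s.$$
This implies (5). ∎

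The next lemma gives three properties of $\Pi_t$. Part (a) controls noise, part (b) controls averaging across clients, and part (c) controls gradients that press against the constraints.

**Lemma 2 (Soft projection).** *$\Phi_t$ is convex, and $\Pi_t=\nabla\Phi_t$ takes values in $\mathcal X$. For all $z,v,a\in\mathbb R^d$:*

*(a) $\Pi_t$ is $1/\alpha_t$-Lipschitz, and $B_t(z;a)\le\|a\|^2/(2\alpha_t)$.*

*(b) $\|\Pi_t(z+v)-\Pi_t(z)-\nabla\Pi_t(z)v\|\le\|v\|^2/(2\rho\alpha_t)$.*

*(c) If $\beta>0$ and $\alpha_t\ge2\beta/s$, then $B_t(z;a)\le\|a\|\,\gamma(\Pi_t(z),a)/\beta$.*

*Proof.* Let $\Pi^0(z)$ maximize $\langle z,x\rangle-\psi_t(x)$ over $\mathcal X$. Since $\psi_t$ is continuous and $\alpha_t$-strongly convex, $\Pi^0$ is the gradient of its conjugate and is $1/\alpha_t$-Lipschitz. Averaging over $U$ proves the opening claims and (a).

For (b), fix a unit vector $e$ and let $k=\langle e,\Pi^0\rangle$. By Gaussian integration by parts, the second derivative of $\mathbb E\,k(z+\rho U)$ in direction $v$ equals
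$$\rho^{-1}\,\mathbb E\big[\langle\nabla k(z+\rho U),v\rangle\langle U,v\rangle\big].$$
Its absolute value is at most $\|v\|^2/(\rho\alpha_t)$. Taylor's formula gives (b).

For (c), put $x=\Pi^0(z)$, $y=\Pi^0(z-a)$, $c=(x+y)/2$, $p=(x-y)/2$ and $\delta=\langle a,x-y\rangle$. Comparing each maximizer with $c$ gives
$$\psi_t(x)+\psi_t(y)-2\psi_t(c)\le\langle z,p\rangle-\langle z-a,p\rangle=\delta/2.$$
Suppose $\delta>0$. Then $0<\gamma(c,a)\le\gamma(x,a)$. Apply (5) with $u=a/\|a\|$. The quadratic part of $\psi_t$ contributes $\alpha_t\|p\|^2\ge2\beta\|p\|^2/s$, so the left side above is at least $\beta\delta^2/(4\|a\|\gamma(x,a))$. Therefore
$$\langle a,\Pi^0(z)-\Pi^0(z-a)\rangle\le\frac{2\|a\|}\beta\,\gamma(\Pi^0(z),a),$$
and this is trivial when $\delta\le0$. Since $\gamma$ is affine in its first argument, the inequality also holds for $\Pi_t$. Applying it to $\theta a$ gives
$$B_t(z;a)=\int_0^1\langle a,\Pi_t(z)-\Pi_t(z-\theta a)\rangle\,d\theta\le\frac{\|a\|}\beta\,\gamma(\Pi_t(z),a).\qquad∎$$

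If $\beta>0$, let $\lambda=2G/\beta$ and $\mathcal T=\{t\in[T]:\alpha_t<2\beta/s\}$. If $\beta=0$, let $\lambda=0$ and $\mathcal T=[T]$. Thus Lemma 2(c) is available for $t\notin\mathcal T$. For the rest of this subsection, assume
$$\alpha\ge16L\tau,\qquad\lambda\le1/4.\tag{9}$$

**Lemma 3 (Consensus error).** *$\mathbb EV_t\le4\nu^2$ for all $t$.*

*Proof.* The map $F_{i,m}(x)=\nabla f_{i,m}(x)-\mu x$ is $L$-Lipschitz. Decompose
$$g_{i,m}-\mu x_{i,m}=\big[g_{i,m}-\nabla f_{i,m}(x_{i,m})\big]+F_{i,m}(x_i)+\big[F_{i,m}(x_{i,m})-F_{i,m}(x_i)\big].$$
The vector $z_t-z_{t,m}$ is the sum of these terms, centered across clients, over the at most $\tau-1$ steps $i$ since the last synchronization.

Use the norm $(\frac1M\sum_m\mathbb E\|\cdot\|^2)^{1/2}$, which centering does not increase. The first terms are martingale differences, so their sum has norm at most $\sqrt{\tau-1}\,\sigma$. Each centered second term has norm at most $\zeta$. Each third term has norm at most $(L/\alpha)\sqrt{\mathbb EV_i}$, by Lemma 2(a). By induction and (9),
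$$\sqrt{\mathbb EV_t}\le\nu+(\tau-1)\frac L\alpha\,2\nu\le2\nu.\qquad∎$$

**Lemma 4 (Progress per iteration).** *Let $\Delta_t=f_t(x_t)-f_t(x_t^*)$ and $\kappa_t=\lambda+4L/\alpha_t$. Then*
$$\mathbb EB_t(z_t;g_t)\le\frac{G^2\mathbf 1\{t\in\mathcal T\}+\sigma^2/M}{\alpha_t}+\kappa_t\,\mathbb E\Delta_t+\frac{L\nu^2}{2\alpha_t^2}.$$

*Proof.* Let $a_t=\nabla f_t(x_t^*)$ and $e_t=g_t-a_t$. By first-order optimality, $x_t^*$ minimizes $\langle a_t,\cdot\rangle$ over $\mathcal X$. Hence $\langle a_t,x_t-x_t^*\rangle=\gamma(x_t,a_t)$. Convexity and smoothness give
$$\gamma(x_t,a_t)\le\Delta_t,\qquad\|\nabla f_t(x_t)-a_t\|^2\le2L\big(\Delta_t-\gamma(x_t,a_t)\big)\le2L\Delta_t.$$
Since $B_t(z_t;\cdot)$ is convex,
$$B_t(z_t;g_t)\le\tfrac12B_t(z_t;2a_t)+\tfrac12B_t(z_t;2e_t).$$
By Lemma 2, the first term is always at most $G^2/\alpha_t$, and it is at most $\lambda\Delta_t$ for $t\notin\mathcal T$. The second term is at most $\|e_t\|^2/\alpha_t$. The clients' noises are conditionally independent, so
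$$\mathbb E\|e_t\|^2\le\frac{\sigma^2}M+\mathbb E\Big\|\frac1M\sum_m\nabla f_{t,m}(x_{t,m})-a_t\Big\|^2\le\frac{\sigma^2}M+\frac{2L^2\,\mathbb EV_t}{\alpha_t^2}+4L\,\mathbb E\Delta_t.$$
Lemma 3 and $\alpha_t\ge16L$ finish the proof. ∎

The split $g_t=a_t+e_t$ occurs only in the analysis. No client has to estimate $a_t$, and the noise is charged only through the dimension-free bound in Lemma 2(a).

**Lemma 5 (Regret decomposition).** *Let $P=\beta sd+\lambda\sum_tK_t^2+\sum_{t\in\mathcal T}G^2/\alpha_t$. Then*
$$\mathbb E[R_T]\le2\alpha D^2+2P+\sum_t\frac{2\sigma^2/M+8LK_t^2+9\Lambda\nu^2/\alpha}{\alpha_t}.$$

*Proof.* *Telescoping.* For $y\in\mathcal X$ we have $\psi_{t+1}(y)-\mu\langle\bar x_t,y\rangle\ge\psi_t(y)-\frac\mu2\|\bar x_t\|^2$. Consequently,
$$\Phi_{t+1}(z_{t+1})\le\Phi_t(z_t)-\langle g_t,x_t\rangle+B_t(z_t;g_t)+\frac\mu2\|\bar x_t\|^2.$$
At the two ends,
$$\Phi_1(0)\le\frac{\rho^2d}{2\alpha}=\frac{\alpha D^2}2,\qquad \Phi_{n+1}(z_{n+1})\ge\langle z_{n+1},x^*\rangle-\psi_{n+1}(x^*).$$
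Also, $\psi_1(x^*)\le\alpha D^2/2+\beta sd$ by Lemma 1. Summing gives, for every $n\le T$,
$$\sum_{t\le n}\Big[\langle g_t,x_t-x^*\rangle-\frac\mu2\|\bar x_t-x^*\|^2\Big]\le\alpha D^2+\beta sd+\sum_{t\le n}B_t(z_t;g_t).\tag{10}$$

*Virtual regret.* Assumption 3, applied at $x_{t,m}$, yields
$$f_{t,m}(x_t)-f_{t,m}(x^*)\le\langle\nabla f_{t,m}(x_{t,m}),x_t-x^*\rangle+\frac L2\|x_t-x_{t,m}\|^2-\frac\mu2\|x_{t,m}-x^*\|^2.$$
Average over $m$, and use unbiasedness, Jensen's inequality and Lemmas 2(a) and 3. This shows that $\mathbb E[f_t(x_t)-f_t(x^*)]$ exceeds the expectation of the bracket in (10) by at most $2L\nu^2/\alpha_t^2$.

Let $S_n=\sum_{t\le n}\mathbb E[f_t(x_t)-f_t(x^*)]$, so that $\mathbb E\Delta_t=S_t-S_{t-1}+K_t^2$. By (10) and Lemma 4,
$$S_n\le Q+\sum_{t\le n}\kappa_t(S_t-S_{t-1}),\qquad Q=\alpha D^2+P+\sum_{t\le T}\Big[\frac{\sigma^2/M+4LK_t^2}{\alpha_t}+\frac{5L\nu^2}{2\alpha_t^2}\Big].$$
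The increments of $S$ may be negative, so we sum by parts. Let $S^*=\max_{0\le n\le T}S_n\ge0$. The sequence $\kappa_t$ is nonincreasing, and $\kappa_1\le1/2$ by (9). Therefore
$$\sum_{t\le n}\kappa_t(S_t-S_{t-1})=\kappa_nS_n+\sum_{t<n}(\kappa_t-\kappa_{t+1})S_t\le S^*/2.$$
It follows that $S_T\le S^*\le2Q$.

*Client regret.* Apply Lemma 2(b) with $v=z_{t,m}-z_t$ and average over $m$. The linear terms cancel, leaving $\|\bar x_t-x_t\|\le V_t/(2\rho\alpha_t)$. Since $\|\nabla f_t(x_t)\|\le G+LD$, smoothness gives
$$\mathbb E\Big[\frac1M\sum_mf_t(x_{t,m})-f_t(x_t)\Big]\le\Big(\frac{G+LD}{2\rho\alpha_t}+\frac L{2\alpha_t^2}\Big)\mathbb EV_t\le\frac{2\Lambda\nu^2}{\alpha\alpha_t}+\frac{2L\nu^2}{\alpha_t^2}.$$
Sum over $t$, add $2Q$, and use $L/\alpha_t\le\Lambda/\alpha$. ∎

### 4.2 Proofs for the Smooth and Convex Case

**Proof of Theorem 1.** Here $\alpha_t=\alpha$. We first choose $\beta$, $s$ and a number $\alpha_G$ such that $\alpha_GD^2+P\lesssim\Gamma_T$ whenever $\alpha\ge\alpha_G$.

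If $\Gamma_T=GD\sqrt T$, take $\beta=0$ and $\alpha_G=G\sqrt T/D$. Then $P=TG^2/\alpha\le GD\sqrt T$.

Otherwise, let $h=\sqrt d\,GD$ and take
$$\lambda=\frac1{4+\sqrt{TK^2/h}},\qquad\beta=\frac{2G}\lambda,\qquad s=\frac D{\sqrt d},\qquad\alpha_G=\frac{2\beta}s.$$
Then $\mathcal T$ is empty, and
$$\alpha_GD^2+P\le\frac{6h}\lambda+\lambda TK^2\lesssim h+\sqrt{hTK^2}=\Gamma_T.$$

In both cases, Lemma 5 gives the theorem with
$$\alpha=16L\tau+\alpha_G+\frac1D\sqrt{T\Big(\frac{\sigma^2}M+LK^2\Big)}+\Big(\frac{\Lambda\nu^2T}{D^2}\Big)^{1/3}.\qquad∎$$

In the lower bounds, all clients have the same distribution. A noiseless sequence of losses is realized by point masses on indices $\xi$. Sets of smaller dimension are placed in a coordinate subspace, and the loss receives $\frac\mu2$ times the squared norm of the unused coordinates. We draw an admissible instance at random and bound the average regret. For each algorithm, some fixed instance then has at least this regret.

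**Proof of Theorem 2.** It suffices to obtain each nonzero term on a separate family of instances. Let $\omega_t$ be independent uniform signs. A sum $\Sigma$ of $n$ such signs satisfies $\mathbb E|\Sigma|\ge\sqrt{n/3}$. Parts (ii) and (iii) are standard arguments, included to verify Assumption 4.

*(i) The term $\Gamma_T$.* Let $k=\min\{d,T\}$, $w=D/(2\sqrt k)$ and $\mathcal X=[-w,w]^k$. Put
$$n=\min\Big\{\Big\lfloor\frac Tk\Big\rfloor,\ 1+\Big\lfloor\frac{TK^2}{GD\sqrt k}\Big\rfloor\Big\}.$$
Give each coordinate $i$ its own $n$ rounds, with loss $G\omega_tx^{(i)}$. The remaining losses are zero. If $\Sigma_i$ is the sum of the signs for coordinate $i$, then
$$\sum_tK_t^2=Gw\sum_i(n-|\Sigma_i|)\le2Gwk(n-1)\le TK^2.$$
So every realization is admissible.

Every algorithm has expected loss zero, while $x^*$ has loss $-Gw\sum_i|\Sigma_i|$. The expected regret is therefore at least $GD\sqrt{kn/12}$. If $k=T$, then $kn=T$. If $k=d$, then
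$$kn\ge\min\Big\{\frac T2,\ \max\Big\{d,\ \frac{\sqrt d\,TK^2}{GD}\Big\}\Big\}.$$
In both cases the regret is $\gtrsim\Gamma_T$.

*(ii) The terms $LD^2+D\sqrt{TLK^2}$.* Let $\mathcal X=[-D/2,D/2]$ and
$$\phi(x)=-\frac{LD}4x+\frac L2\Big(x-\frac D4\Big)_+^2.$$
Use $f_t(x)=\phi(\omega_tx)$ for the first $n=\min\{T,\,1+\lfloor TK^2/(LD^2)\rfloor\}$ rounds, and zero afterwards. Assumption 4 holds because $\phi'(D/2)=0$. Each $K_t^2$ is at most $LD^2/4$, and all vanish if $n=1$. Hence $\sum_tK_t^2\le(n-1)LD^2\le TK^2$.

The learner's expected loss is nonnegative, and one of the points $\pm D/4$ has total loss $-LD^2|\Sigma|/16$. The regret is thus $\gtrsim LD^2\sqrt n$. This gives $LD^2$, and it gives $D\sqrt{TLK^2}$ when $K^2\le2LD^2$. If $K^2>2LD^2$, the hypothesis implies $LD\le G$ and $K^2\le2GD$. Then $D\sqrt{TLK^2}\le\sqrt2\,\Gamma_T$, which is covered by (i).

*(iii) The noise term.* On the same interval, put $\delta=\sigma/(4\sqrt{MT})$ and $c=\min\{L,2\delta/D\}$. Let $f(x,\xi)=cx^2/2-\xi x$ and $\xi_{t,m}\sim N(\omega\delta,\sigma^2)$, for a single uniform sign $\omega$. Then $K_t=0$ and $x_t^*=\omega D/2$, with $|f_t'(x_t^*)|=(\delta-LD/2)_+\le G$.

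A play with $\omega x\le0$ has excess loss at least $\delta D/4$. The two joint laws of all samples have Kullback–Leibler divergence $1/8$, so their total variation distance is at most $1/4$. Each play therefore has $\omega x\le0$ with probability at least $3/8$. The regret is at least $3T\delta D/32\gtrsim D\sigma\sqrt{T/M}$. ∎

**Proof of Proposition 1.** With identical noiseless clients, the two methods reduce to projected gradient descent and its lazy version. Let $\eta$ be the step size and $w=T^{-1/2}$.

Suppose $\eta\le w/2$. Use the constant loss $\pm x^{(1)}$, with the sign chosen so that the initial excess loss is at least $1/2$. Then $K_t=0$, and the regret is at least $\sum_t(1/2-\eta(t-1))_+\ge\sqrt T/8$.

Suppose $\eta>w/2$. By symmetry, assume that the initial second coordinate is at least $w/2$. Alternate the losses $x^{(2)}$ and $-x^{(2)}$, so that $K_t^2\le w$. The first step of each pair lowers the second coordinate by at least $w/2$. The second step returns it to at least its earlier value. Each pair thus costs the learner at least $w/2$ and costs every fixed point zero. The regret is at least $Tw/4=\sqrt T/4$.

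The last claim is Theorem 1 with $d=2$, $D=\sqrt2$, $K^2=w$ and $\nu=0$. ∎

### 4.3 Proofs for the Smooth and Strongly Convex Case

**Proof of Theorem 3.** Take $\alpha=16L\tau+(\nu/D)\sqrt{\Lambda\ell/\mu}$. Then $\alpha_t\ge\mu t$ and $\sum_t1/\alpha_t\le\ell/\mu$. In Lemma 5, everything except $P$ is now bounded by a constant times the first and last terms of the theorem.

If $G=0$, take $\beta=0$, which gives $P=0$. Otherwise take
$$\lambda=\frac1{4+\mu TK^2/G^2},\qquad\beta=\frac{2G}\lambda,\qquad s=\frac{\lambda G}{\mu d}.$$
Then $\beta sd=2G^2/\mu$ and $\lambda TK^2\le G^2/\mu$. Every $t\in\mathcal T$ satisfies $t<4d/\lambda^2$. Hence
$$P\le\frac{G^2}\mu\Big(4+\log\min\Big\{T,\frac{4d}{\lambda^2}\Big\}\Big)\lesssim\frac{G^2}\mu\log\Big(1+\min\Big\{T,\ d+\frac{\mu TK^2}{G^2}\Big\}\Big).\qquad∎$$

**Proof of Theorem 4.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta$ have density $w^{-1}\cos^2(\pi\theta/(2w))$ on $[-w,w]$. Given $\theta$, let the observations be i.i.d. from a smooth Bernoulli or Gaussian family with Fisher information at most $J$. Then every estimator based on $t-1$ observations has mean squared error at least $1/((t-1)J+\pi^2/w^2)$. Summing over $t$ gives, for each client $m$,
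$$\frac\mu2\sum_t\mathbb E(x_{t,m}-\theta)^2\ge\frac\mu{2J}\log\Big(1+\frac{Jw^2T}{\pi^2}\Big).\tag{11}$$

*(i) The term $G^2$.* With $w$ as in the statement, let $\mathcal X=[-w,w]$ and $f_t(x)=\mu x^2/2-G\omega_tx$. Given $\theta$, the signs $\omega_t$ are i.i.d. with mean $\mu\theta/G\in[-1/2,1/2]$. We may therefore take $J=4\mu^2/(3G^2)$.

Every realization is admissible, since
$$x_t^*=\omega_tw,\qquad|f_t'(x_t^*)|=G-\mu w\le G,\qquad K_t^2\le2Gw\le K^2.$$
Moreover, $\mathbb E[f_t(x_{t,m})-f_t(\theta)]=\frac\mu2\mathbb E(x_{t,m}-\theta)^2$, and $x^*$ has total loss no larger than that of $\theta$. So (11) gives (3).

*(ii) The term $LK^2$.* For $K>0$, let $g=\min\{K\sqrt{L/8},\ LD/4\}$, $w=g/(2L)$ and $\mathcal X=[-4w,4w]$. Take signs with mean $\mu\theta/g$, and
$$f_t(x)=\frac\mu2x^2-g\omega_tx+\frac{L-\mu}2(\omega_tx-w)_+^2.$$
The unconstrained minimizer has absolute value at most $3w$, so Assumption 4 holds. Also, $K_t^2\le\frac L2(8w)^2\le K^2$.

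The last summand of $f_t$ is nonnegative and vanishes at $\theta$. The argument of (i) therefore gives the coefficient $3g^2/(8\mu)$ for $\log T$. Finally, $K^2\le GD+LD^2$ implies $LK^2\lesssim g^2+G^2$.

*(iii) The noise term.* For $\sigma>0$, let $w=D/2$, $\mathcal X=[-w,w]$ and $f(x,\xi)=\mu x^2/2-\xi x$, with $\xi_{t,m}\sim N(\mu\theta,\sigma^2)$. Then $x_t^*=\theta$, $f_t'(\theta)=0$ and $K_t=0$. One round has Fisher information $J=M\mu^2/\sigma^2$, so (11) gives the coefficient $\sigma^2/(2M\mu)$.

Together, (i)–(iii) give the lower limit in (4). The upper limit follows from Theorem 3. Its drift term is $o(\log T)$, and its middle term is bounded in $T$ when $K=0$. ∎

## 5. Conclusion

We determined the leading minimax regret of federated online learning with an SEA when the constraints may bind. For convex losses, parallelization still helps under mild temporal variation, but the admissible variation shrinks as if the smoothness constant were $L+\sqrt d\,G/D$. For strongly convex losses, any positive variation allows a term $(G^2/\mu)\log T$ that more clients cannot reduce. One regularizer, used in dual averaging with local steps, attains both rates.

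Several questions remain. The results are worst-case over feasible sets, and particular sets can be easier. The tuning uses the problem parameters, and we do not give a polynomial-time implementation of $\Pi_t$. The lower-order drift terms for $\tau>1$ are shown to be tight only in the regime of Remark 2.
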